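# Optimal Costs of Hybrid Autonomous Linear Systems with Free Final Time: A Single Switching Is Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine which functions occur as optimal costs of hybrid autonomous systems with linear subsystems, affine state jumps, convex quadratic costs, rational data and free final time. A function is the infimal cost along a rational affine family of initial states if and only if it is upper semicomputable and bounded above by a quadratic. Every such function already occurs with a single switching between two commuting subsystems, no jump, and a semidefinite terminal cost. Thus, up to an increase of the state dimension, optimizing over all switching sequences is no more general than optimizing two dwell times. As an application, we show that the initial states in such a family from which a given ball can be reached with one switching can form any effectively open set. The same holds for the states where switching pays in the infinite horizon problem with stable subsystems and two switchings. Global optimality of a nondegenerate local solution is undecidable with one switching and free final time. With a fixed final time given in binary, the one-switching problem is NP-hard in a fixed dimension.

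## 1 Introduction

A hybrid autonomous system follows one of several differential equations at a time, and its state may jump when the equation changes. There is no continuous input, so the controller chooses only the order of the subsystems and the switching instants. If the order is prespecified, optimal control becomes the minimization of a smooth function of finitely many variables.

The local theory of this minimization is well developed. Xu and Antsaklis [15] computed the gradient and the Hessian in the presence of jumps. They simplified the formulas for linear subsystems with quadratic costs, and treated reachability by leaving the final time free. Efficient second-order methods are now available [13]. For stable linear subsystems on an infinite horizon, Giua, Seatzu and Van Der Mee [7] described the optimal law by switching regions in the state space.

The method of [15] leaves three global questions. It does not certify that a local solution is global. Its reachability test is only sufficient [15, Remark 5.1]. Finally, optimization over the order of the subsystems is left for future research. One might hope that a short prespecified sequence of linear subsystems has enough structure to settle the first two questions and to be much simpler than the third.

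In this paper, we show that for rational data and an unbounded horizon there is no such structure in general. We do so by identifying exactly the possible solutions. Our main result, Theorem 4.1, says that three classes of functions on $\mathbb R^m$ coincide:

- the optimal costs of general quadratic problems with free final time, with any jumps and with prespecified or free sequences;
- the optimal costs of such problems with one switching between two commuting subsystems;
- the upper semicomputable functions that are bounded above by a quadratic.

Here optimal costs are infima, and they are read along rational affine families of initial states in a state space of larger dimension. The second class therefore contains a nowhere differentiable function of Weierstrass and the indicator function of the Mandelbrot set. Theorem 5.1 is the corresponding characterization of reachability regions and switching regions for stable subsystems. It follows that no algorithm answers the first two questions above. The third problem, with free final time, can be converted algorithmically into a problem with one switching.

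The closest earlier results known to us are [3] and [11]. Berger [3] showed that, in discrete time with infinitely many switchings, a quadratic cost can give a value function that is nondifferentiable on a dense set. Ouaknine, Pouly, Sousa-Pinto and Worrell [11] proved undecidability for products of matrix exponentials, using noncommuting factors whose number grows with the Diophantine equation being encoded. The present results go further in two respects. First, they describe the whole class of value functions, of which irregularity and undecidability are particular consequences. Second, they need only two commuting factors. With one factor one meets the nonnegativity problem for exponential polynomials in one variable. That problem is NP-hard when the dimension is part of the input [2], and it is undecidable over a certain computable field of coefficients [6]. To our knowledge its decidability for rational data is open; see [5, 6].

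Several ingredients are borrowed. Turning a Diophantine equation into a real inequality by trigonometric penalties goes back to Richardson [12]. The reductions to one variable in [8, 12] use functions such as $\sin s^n$ or nested sines, which linear systems cannot produce. Rounded multiples of algebraic numbers are used for undecidability in [1], where Pisot units also appear. The new step here is to store any number of integers in the ratio of two dwell times, and to recover them from linear oscillators with an error bound valid for all dwell times.

The paper is organized as follows. Section 2 states the problems. Section 3 develops the encoding. Section 4 applies it to general quadratic problems, and Section 5 to reachability and switching regions. Section 6 contains examples and Section 7 concluding remarks. Some proofs are collected in Appendix A.

## 2 Problem Formulation

We consider finitely many subsystems

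$$\dot x=A_ix,\qquad x\in\mathbb R^n,\quad i\in I. \tag{2.1}$$

A switching from subsystem $i$ to subsystem $j$ at the instant $t_k$ causes the jump

$$x(t_k^+)=\Theta_{ij}x(t_k^-)+\Gamma_{ij}. \tag{2.2}$$

Given $x(0)=x_0$, an untimed sequence $(i_0,\dots,i_K)$ and instants $0\le t_1\le\dots\le t_K\le t_f<\infty$, the cost is

$$J=\psi\big(x(t_f)\big)+\int_0^{t_f}L\big(x(\tau)\big)\,d\tau+\sum_{k=1}^K\psi^{i_{k-1}i_k}\big(x(t_k^-)\big). \tag{2.3}$$

The functions $\psi,L,\psi^{ij}$ are convex polynomials of degree at most two. Jumps at coinciding instants are applied in order. **All matrices and coefficients in (2.1)-(2.3) are rational.** Norms are Euclidean, or induced by the Euclidean norm.

**Problem 2.1 (General Quadratic Problem)** *The admissible untimed sequences are either one prespecified sequence or all finite sequences. Find the infimum $J^*(x_0)\in[-\infty,\infty)$ of (2.3) over the admissible sequences, the switching instants and the final time.* □

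The following special case has only two decision variables, the dwell times $s=t_1$ and $t=t_f-t_1$.

**Problem 2.2 (Single Switching Problem)** *The sequence is $(1,2)$, there is no jump, and $A_1A_2=A_2A_1$. Given a rational matrix $C$ and a rational row vector $M$, find the infimum $J^*(x_0)$ over $s,t\ge0$ of*

$$J=\|Cx(t_f)\|^2+Mx(t_f),\qquad x(t_f)=e^{A_1s+A_2t}x_0. \tag{2.4}$$

□

For $z\in\mathbb R^m$ we write $\hat z=(z^T,1)^T$.

**Definition 2.1** *An instance of Problem 2.1 or 2.2* realizes *$V:\mathbb R^m\to[-\infty,\infty)$ if there is a rational $n\times(m+1)$ matrix $E$ such that $J^*(E\hat z)=V(z)$ for all $z\in\mathbb R^m$.* □

**Definition 2.2** *A set is* effectively open *if it is the union of a list, possibly empty, of open balls with rational centers and radii produced by an algorithm. A function $V$ is* upper semicomputable *if an algorithm lists rational triples $(y_i,r_i,c_i)$ with $r_i>0$ such that*

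$$V(z)=\inf\{c_i:\ \|z-y_i\|<r_i\}. \tag{2.5}$$

*Equivalently, the set $\{(z,c):V(z)<c\}$ is effectively open.* □

**Remark 2.1** These notions are standard [14]. A set defined by finitely many strict inequalities between computable continuous functions is effectively open. So is the union of a computable sequence of such sets. In particular, every computable continuous function is upper semicomputable. □

We use the Davis-Putnam-Robinson-Matiyasevich (DPRM) theorem in the following form [10]. Given an algorithm listing a set $\mathcal S\subset\mathbb Z^l$, one can construct an integer polynomial $P$ such that $v\in\mathcal S$ if and only if $P(v,\xi)=0$ for some integer vector $\xi$.

## 3 Encoding Integers in the Dwell Times

In this section, we construct the functions of $(s,t)$ from which the costs will be assembled. Throughout, $s,t\ge0$. Let $\mathcal Q$ be the ring generated over $\mathbb Q$ by

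$$s,\qquad \cos(s/\sqrt d),\qquad \sqrt d\,\sin(s/\sqrt d)\qquad(d=1,2,\dots)$$

and by the same functions of $t$. The factor $\sqrt d$ is what keeps the system data rational.

**Lemma 3.1** *Every matrix $F$ with entries in $\mathcal Q$ can be written as*

$$F(s,t)=Ce^{B_1s+B_2t}E,$$

*where $B_1,B_2,C,E$ are rational, $B_1B_2=B_2B_1$, and all eigenvalues of $B_1$ and $B_2$ have zero real part.*

**Proof:** See Appendix A. □

In particular, $\|e^{B_1s+B_2t}\|$ grows at most polynomially.

### 3.1 A Single Dwell Time

Define an integer $q_d(s)$ and a phase $\theta_d(s)\in[-\pi,\pi)$ by

$$s/\sqrt d=2\pi q_d(s)+\theta_d(s),$$

and put $p_d(s)=2\pi\sqrt d\,q_d(s)$. Thus $p_d(s)$ is $s$ rounded to a whole number of periods of the $d$-th oscillator. This step function is not in $\mathcal Q$, but it can be approximated to any order in the phase.

Write $\arcsin y=\sum_{i\ge0}\omega_iy^{2i+1}$. The $\omega_i$ are positive rationals with sum $\pi/2$. For an integer $\ell\ge1$, let

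$$\rho_d(s)=s-\sqrt d\sum_{i=0}^{\ell-1}\omega_i\sin^{2i+1}(s/\sqrt d). \tag{3.1}$$

**Lemma 3.2** *The function $\rho_d$ belongs to $\mathcal Q$. Both $|p_d(s)|$ and $|\rho_d(s)|$ are at most $s+\pi\sqrt d$, and*

$$|\rho_d(s)-p_d(s)|\le\pi\sqrt d\,\big(2-2\cos(s/\sqrt d)\big)^\ell. \tag{3.2}$$

**Proof:** See Appendix A. □

The counts $q_d(s)$ can therefore be read when all phases are small. In that case, however, they are nearly proportional to one another and cannot be chosen freely. A second dwell time removes this restriction.

### 3.2 Two Dwell Times

Suppose that $k$ integers are to be encoded. Choose distinct primes $d_1,\dots,d_{3k}$, let $D$ be the set of positive divisors of their product, and put

$$N=|D|=2^{3k},\qquad \kappa=(2\pi)^{2N}. \tag{3.3}$$

The ring $\mathcal O=\bigoplus_{d\in D}\mathbb Z\sqrt d$ is an order in the totally real field $\mathbb Q(\sqrt{d_1},\dots,\sqrt{d_{3k}})$. This field has $N$ automorphisms $\alpha\mapsto\alpha^\chi$. They preserve $\mathcal O$ and send $\sqrt d$ to $\chi(d)\sqrt d$, where $\chi(d)=\pm1$. By orthogonality of characters, every $\alpha=\sum_d\alpha_d\sqrt d\in\mathcal O$ satisfies

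$$\alpha_d\sqrt d=\frac1N\sum_\chi\chi(d)\,\alpha^\chi. \tag{3.4}$$

We first attach integers to *every* pair $(s,t)$. Put

$$\beta=\sum_{d\in D}q_d(s)\sqrt d,\qquad \alpha=\sum_{d\in D}q_d(t)\sqrt d,\qquad \gamma=\beta\prod_{\chi\ne\mathrm{id}}\alpha^\chi. \tag{3.5}$$

All three lie in $\mathcal O$, so the coordinates $\gamma_d$ are integers. Define $a(s,t)\in\mathbb Z^k$ by

$$a_i(s,t)=\gamma_{d_{3i-2}}^2-\gamma_{d_{3i-1}}^2+\gamma_{d_{3i}}^2. \tag{3.6}$$

Next we express these integers through $p(s)=(p_d(s))_{d\in D}$ and $p(t)$. For $X\in\mathbb R^D$, write $X^\chi=\sum_d\chi(d)X_d$. Consider the rational polynomials

$$\Phi_d(X,Y)=\frac1N\sum_\chi\chi(d)\,X^\chi\prod_{\chi'\ne\chi}Y^{\chi'},\qquad
\Psi_i=\frac{\Phi_{d_{3i-2}}^2}{d_{3i-2}}-\frac{\Phi_{d_{3i-1}}^2}{d_{3i-1}}+\frac{\Phi_{d_{3i}}^2}{d_{3i}}.$$

We have $p(s)^\chi=2\pi\beta^\chi$, $p(t)^\chi=2\pi\alpha^\chi$ and $\gamma^\chi=\beta^\chi\prod_{\chi'\ne\chi}\alpha^{\chi'}$. By (3.4), $\Phi_d(p(s),p(t))=(2\pi)^N\gamma_d\sqrt d$. Hence

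$$\Psi\big(p(s),p(t)\big)=\kappa\,a(s,t)\qquad\text{for all }s,t. \tag{3.7}$$

It remains to show that every integer vector occurs at dwell times with very small phases. Dirichlet's unit theorem for orders [4, Chapter 2] states that the vectors $(\log|u^\chi|)_\chi$, for $u$ a unit of $\mathcal O$, form a full lattice in the hyperplane where the coordinates sum to zero. A full lattice meets every nonempty open cone. Thus some unit has $|u^\chi|<1$ for all $\chi\neq\mathrm{id}$. Squaring it gives a unit $u$ and a number $\eta$ with

$$u>1,\qquad 0<u^\chi\le\eta<1\quad(\chi\ne\mathrm{id}),\qquad \prod_\chi u^\chi=1. \tag{3.8}$$

**Lemma 3.3** *For every $a\in\mathbb Z^k$ there is a sequence $s_j\ge t_j\to\infty$ such that $a(s_j,t_j)=a$ for all large $j$, and*

$$s_j=O(u^j),\qquad |\theta_d(s_j)|+|\theta_d(t_j)|=O(\eta^j)\quad(d\in D).$$

**Proof:** Every integer has the form $(r+1)^2-r^2+e^2$ with $r\in\mathbb Z$ and $e\in\{0,1\}$. We can therefore choose $\gamma^*\in\mathcal O$ whose coordinates give $a$ in (3.6). The coordinate $\gamma^*_1$ does not occur in (3.6), and we take it so large that $\gamma^*>1$. Set

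$$s_j=\frac{2\pi}N\gamma^*u^j,\qquad t_j=\frac{2\pi}Nu^j.$$

By (3.4) and (3.8),

$$2\pi\sqrt d\,(\gamma^*u^j)_d=s_j+O(\eta^j),\qquad 2\pi\sqrt d\,(u^j)_d=t_j+O(\eta^j).$$

This proves the bound on the phases. It also shows that, for large $j$, the elements (3.5) at $(s_j,t_j)$ are $\beta=\gamma^*u^j$ and $\alpha=u^j$. By (3.8), $\gamma=\gamma^*$. □

We can now evaluate any polynomial at the encoded integers. The error bound itself belongs to $\mathcal Q$, so it can be charged as a cost.

**Lemma 3.4** *For every rational polynomial map $\Pi$ on $\mathbb R^k$ there are a vector $Y$ over $\mathcal Q$ and a function $\Delta\in\mathcal Q$ such that*

$$\big(1+\|a(s,t)\|\big)\,\big\|Y(s,t)-\Pi\big(\kappa a(s,t)\big)\big\|\le\Delta(s,t)\qquad\text{for all }s,t, \tag{3.9}$$

*and $\Delta(s_j,t_j)\to0$ along every sequence of Lemma 3.3.*

**Proof:** See Appendix A. □

### 3.3 Generation of Effectively Open Sets

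The next lemma adapts the DPRM theorem to open sets and to the scaled lattice $\kappa\mathbb Z^k$.

**Lemma 3.5** *Let $W\subset\mathbb R^l$ be effectively open. There are an integer $k$ and rational polynomial maps $g:\mathbb R^k\to\mathbb R^l$ and $h:\mathbb R^k\to[0,\infty)$ with the following properties, where $\kappa$ is given by (3.3).*

*(a) If $a\in\mathbb Z^k$ and $h(\kappa a)<1$, then $W$ contains the ball with center $g(\kappa a)$ and radius $1/(1+\|a\|)$.*

*(b) For every $y\in W$ and $\epsilon>0$, some $a\in\mathbb Z^k$ satisfies $h(\kappa a)<\epsilon$ and $\|g(\kappa a)-y\|<\epsilon$.*

**Proof:** See Appendix A. □

The results of this section combine into the following theorem.

**Theorem 3.1** *Let $W\subset\mathbb R^l$ be effectively open. There are $G\in\mathcal Q^l$ and $H\in\mathcal Q$, with $H\ge0$ for $s,t\geq0$, such that:*

*(a) if $H(s,t)<1$, then $G(s,t)\in W$;*

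*(b) for every $y\in W$ there is a sequence $s_j\ge t_j\to\infty$ along which $G\to y$ and $H\to0$.*

*The functions $G$ and $H$ can be computed from an algorithm listing the balls of $W$.*

**Proof:** Take $g,h$ from Lemma 3.5 and apply Lemma 3.4 to $\Pi=(g,h)$. Write $Y=(G,\tilde h)$ and put $H=\tilde h+2\Delta$. With $a=a(s,t)$, (3.9) gives

$$0\le h(\kappa a)+\Delta\le H\le h(\kappa a)+3\Delta.$$

If $H<1$, then $h(\kappa a)<1$ and $\Delta<1$. Hence $\|G-g(\kappa a)\|<1/(1+\|a\|)$, and (a) follows from Lemma 3.5(a).

For a fixed $a\in\mathbb Z^k$, we have $G\to g(\kappa a)$ and $H\to h(\kappa a)$ along the sequence of Lemma 3.3. Lemma 3.5(b) and a diagonal choice give (b).

Finally, the DPRM theorem is constructive, and a unit satisfying (3.8) can be found by search. The remaining constants in Appendix A can be computed from the coefficients. □

## 4 General Quadratic Problems

### 4.1 Characterization of the Optimal Costs

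**Theorem 4.1** *For $V:\mathbb R^m\to[-\infty,\infty)$, the following are equivalent.*

*(a) $V$ is realized by an instance of Problem 2.1.*

*(b) $V$ is upper semicomputable, and $V(z)\le b(1+\|z\|^2)$ for some positive integer $b$ and all $z$.*

*(c) $V$ is realized by an instance of Problem 2.2.*

*In (c), $A_1$ and $A_2$ can be taken to be integer matrices whose eigenvalues have zero real part. If $V\ge0$, one can also take $M=0$. An instance and a matrix $E$ as in (c) can be computed from those in (a), or from $b$ and an algorithm for (2.5).*

**Proof:** The implication (c)⇒(a) is immediate.

*(a)⇒(b).* For a fixed untimed sequence, $J$ is continuous in the dwell times. The infimum may therefore be restricted to schedules with rational dwell times, and these can be listed. For each of them, $J$ is a polynomial of degree at most two in $z$, whose coefficients can be computed to any accuracy. The set $\{(z,c):V(z)<c\}$ is the union of the corresponding sets $\{(z,c):J<c\}$, so it is effectively open. Any one schedule supplies $b$.

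*(b)⇒(c).* We first write $V$ as a lower envelope of paraboloids, as is usual for semicontinuous functions. Take the list (2.5). Let $W$ consist of the points $(y,\lambda,c)\in\mathbb R^{m+2}$ such that, for some $i$ and with $\delta=r_i-\|y-y_i\|$,

$$\delta>0,\qquad c>c_i,\qquad \lambda^2>2b,\qquad c+(\lambda^2-2b)\delta^2>b(1+2\|y\|^2). \tag{4.1}$$

This set is effectively open. We claim that

$$c+\lambda^2\|z-y\|^2\ge V(z)\qquad\text{for all }z\in\mathbb R^m,\ (y,\lambda,c)\in W. \tag{4.2}$$

If $\|z-y\|<\delta$, then $\|z-y_i\|<r_i$, so $V(z)\le c_i<c$. If $\|z-y\|\ge\delta$, then (4.1) gives

$$c+\lambda^2\|z-y\|^2>b\big(1+2\|y\|^2+2\|z-y\|^2\big)\ge b(1+\|z\|^2)\ge V(z).$$

This proves (4.2).

Apply Theorem 3.1 to $W$, and denote the components of $G$ by $y,\lambda,c$. These are now functions of $(s,t)$. Define

$$J(z;s,t)=c+\lambda^2\|z-y\|^2+H^2\big(c^2+(b+1)^2\|\hat z\|^2\big). \tag{4.3}$$

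Where $H<1$, Theorem 3.1(a) and (4.2) give $J\ge V(z)$. Where $H\ge1$, the bounds $c+c^2\ge-1/4$ and $\|\hat z\|\ge1$ give $J\ge b\|\hat z\|^2\ge V(z)$. Thus $\inf_{s,t}J\ge V(z)$.

Conversely, fix $z$ and a real number $c^*>V(z)$. For some $i$ we have $\|z-y_i\|<r_i$ and $c_i<c^*$. Hence $(z,\lambda^*,c^*)\in W$ for large $\lambda^*$. By Theorem 3.1(b), $J(z;s_j,t_j)\to c^*$ along some sequence. Therefore $\inf_{s,t}J=V(z)$.

To put (4.3) in the form (2.4), write $J=\|F\hat z\|^2+f\hat z$. Here the matrix $F$ and the row $f$ over $\mathcal Q$ are defined by

$$F\hat z=\big(\lambda(z-y),\ Hc,\ (b+1)H\hat z\big),\qquad f\hat z=c.$$

Lemma 3.1, applied to $F$ stacked on $f$, yields $A_1,A_2,C,M$ and $E$. Multiplying $A_1,A_2$ by a common denominator only rescales time.

If $V\ge0$, then all $c_i\ge0$. In that case apply Theorem 3.1 to $\{(y,\lambda,\mu):(y,\lambda,\mu^2)\in W\}$ and put $c=\mu^2$ in (4.3). The argument is unchanged, and $J$ is now a sum of squares, so $M=0$. All steps are effective. □

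The system and the cost need not depend on $V$.

**Corollary 4.1** *For each $m$, one instance of Problem 2.2 realizes all functions on $\mathbb R^m$ satisfying Theorem 4.1(b). Only the matrix $E$ depends on the function.*

**Proof:** Let $V_k$ be the function (2.5) given by the $k$-th algorithm, with $\inf\emptyset=+\infty$. Number the algorithms so that each occurs infinitely often. For $(z,\xi)\in\mathbb R^{m+1}$, put

$$\mathcal V(z,\xi)=\min\Big\{1+\|z\|^2+\xi^2,\ \inf_{k:\,|\xi-k|<1/2}V_k(z)\Big\}.$$

This function satisfies (b), so an instance of Problem 2.2 realizes it. Given $V$ and $b$, choose $k\ge b$ with $V_k(z)=V(z/b)$. Then $V_k(z)\le b+\|z\|^2$, and hence $\mathcal V(bz,k)=V(z)$. □

**Remark 4.1** A nonnegative $V$ as in (b) is also the optimal cost of an infinite horizon problem with two finite switching instants, no jumps and only a running cost. Add a state $w$ that stays at $0$ in subsystems 1 and 2. Let subsystem 3 be $\dot x=-x$, $\dot w=-w+2Cx$. Then $w(t_2+\tau)=2\tau e^{-\tau}Cx(t_2)$, so $\int_0^\infty\|w\|^2d\tau=\|Cx(t_2)\|^2$. □

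**Remark 4.2 (Scope)** The infimum in Theorem 4.1 need not be attained. The constructed systems have very large dimension and nontrivial Jordan blocks, so the theorem says nothing about small or generic systems. The free final time cannot be dropped from (c), because a minimum over a compact set of instants is continuous in $x_0$. □

### 4.2 Local and Global Optimality

Let $\mathcal K\subset\{1,2,\dots\}$ be the halting set. It can be listed by an algorithm but is undecidable.

**Corollary 4.2** *There are an instance of Problem 2.2 with $M=0$ and $C$ a row vector, a rational matrix $E$, and an integer $k_0$, such that the following holds for all integers $k\ge k_0$ and $x_0=E(k^2,k,1)^T$.*

*(a) The point $(s,t)=(1,1)$ is a local minimizer with positive definite Hessian and cost $1$.*

*(b) If $k\notin\mathcal K$, it is the unique global minimizer.*

*(c) If $k\in\mathcal K$, the global minimum is $0$ and is attained.*

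**Proof:** Apply Theorem 3.1 to $W=\bigcup_{k\in\mathcal K}(k-\frac12,k+\frac12)$, and put

$$f_k=2H+8(G-k)^2-1,\qquad F_k=1+\big((s-1)^2+(t-1)^2\big)f_k.$$

Since $F_k$ is quadratic in $k$, Lemma 3.1 gives $F_k=Ce^{A_1s+A_2t}E(k^2,k,1)^T$. Thus $J=F_k^2$.

Choose $k_0$ so that $f_k(1,1)>0$ for $k\ge k_0$. At $(1,1)$, the function $J$ has value $1$, zero gradient and Hessian $4f_k(1,1)I$. This proves (a).

If $k\notin\mathcal K$, then at every point $H\ge1$ or $|G-k|\ge\frac12$. Hence $f_k\ge1$, which proves (b).

If $k\in\mathcal K$, then $f_k\to-1$ along a sequence tending to infinity, so $F_k$ takes negative values. Since $F_k(1,1)=1$, it has a zero. □

Thus no algorithm decides whether a nondegenerate local solution is global, even for one fixed system. No algorithm approximates the optimal cost within $1/3$. The optimal instants have no computable bound in terms of $x_0$, since a grid search below such a bound would decide $\mathcal K$.

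### 4.3 Fixed Final Time

For a prespecified sequence and a given $t_f$, as in [15, Problem 4.1], the optimal cost can be approximated by a grid search. A bounded version of the encoding shows that the problem is still hard. The unit can now be built into the initial state, so a single decision variable suffices.

**Theorem 4.2** *There are a fixed rational matrix $A_1$ and a fixed rational row $C$ with the following property. Take $A_2=0$, the sequence $(1,2)$, no jump, and $J(t_1)=(Cx(t_f))^2$. Given a rational $x_0$ and an integer $t_f$ in binary, it is NP-hard to distinguish $\min_{0\le t_1\le t_f}J=0$ from $\min_{0\le t_1\le t_f}J\ge1$.*

**Proof:** See Appendix A. □

## 5 Reachability Problems and Switching Regions

In [15, Section 5], a state $x_f$ is accepted as reachable when $\frac12\|x(t_f)-x_f\|^2$ can be made smaller than a tolerance $\epsilon$. A closed-loop law as in [7] must recognize the states from which further switching pays. We now characterize both kinds of sets, with all subsystems asymptotically stable.

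**Theorem 5.1** *For $U\subset\mathbb R^m$, the following are equivalent.*

*(a) $U$ is effectively open.*

*(b) There are commuting rational Hurwitz matrices $A_1,A_2$ and rational $E$, $x_f$ and $\epsilon>0$ such that*

$$U=\big\{z:\ \tfrac12\|e^{A_1s+A_2t}E\hat z-x_f\|^2<\epsilon\text{ for some }s,t\ge0\big\}.$$

*(c) There are commuting rational Hurwitz matrices $A_1,A_2$ and a rational $E$ with the following property. Take the sequence $(1,2,1)$, no jumps, $x_0=E\hat z$, and the cost $\int_0^\infty\|x\|^2d\tau$. Then $z\in U$ if and only if some switching instants give a lower cost than remaining in subsystem 1.*

**Proof:** In (b) and (c), $U$ is a union, over rational $s,t$, of sets given by computable strict inequalities. So each of them implies (a).

Assume (a), and let the balls of $U$ have centers $y_i$ and radii $r_i$. Apply Theorem 3.1 to

$$W=\{(y,r):\ r>0,\ \|y-y_i\|+r<r_i\text{ for some }i\}.$$

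Write $G=(y,r)$ and define

$$F(z;s,t)=\|z-y\|^2-(1-H)r^2.$$

If $F<0$, then $0\le H<1$. Hence $(y,r)\in W$ and $\|z-y\|<r$, so $z\in U$. Conversely, if $z\in U$, then $(z,r^*)\in W$ for some $r^*>0$. Theorem 3.1(b) then gives the second of the following properties.

- (i) If $z\notin U$, then $F(z;s,t)\ge0$ for all $s,t$.
- (ii) If $z\in U$, then $F(z;s_j,t_j)$ has a negative limit along a sequence $s_j\ge t_j\to\infty$.

*(a)⇒(b).* By Lemma 3.1, we can write

$$F=\|z\|^2-2Ce^{B_1s+B_2t}E_0\hat z$$

with $C$ a row. We may assume $C\ne0$, by appending a state that is identically zero. Put

$$A_i=\operatorname{diag}(-I_m,\ B_i-2I),\qquad x_0=(z,\ E_0\hat z),\qquad x_f=(0,\ C^T),\qquad \epsilon=\tfrac12\|x_f\|^2.$$

Then

$$\|x(t_f)-x_f\|^2-2\epsilon=e^{-2(s+t)}\Big(F(z;s,t)+e^{-2(s+t)}\|e^{B_1s+B_2t}E_0\hat z\|^2\Big).$$

The second term in the parentheses is nonnegative and tends to zero as $s+t\to\infty$. Hence (b) follows from (i) and (ii).

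*(a)⇒(c).* Write $F=\hat z^T\mathbf F(s,t)\hat z$ with $\mathbf F$ a matrix over $\mathcal Q$. By Lemma 3.1,

$$t\,\mathbf F(s,t)=C_0e^{B_1s+B_2t}E_0. \tag{5.1}$$

Fix an integer $\mu\ge3+4\|B_1\|+4\|B_2\|$, and put

$$S_1=B_1-2\mu I,\qquad S_2=B_2-\mu I,\qquad N_i=S_i-I.$$

The matrix $N_2^{-1}-N_1^{-1}=N_2^{-1}(B_1-B_2-\mu I)N_1^{-1}$ is invertible. Let

$$C=\delta\,C_0(N_2^{-1}-N_1^{-1})^{-1},$$

where the rational number $\delta>0$ is so small that $\|C\|\le1$.

Let subsystem $i$ be $\dot\zeta=-\zeta$, $\dot v=S_iv$, and start from $\zeta(0)=\hat z$, $v(0)=E_0\hat z$. In the coordinates $x=(\zeta+Cv,\ v)$, the two system matrices are rational and Hurwitz, and they commute. Moreover,

$$\|x\|^2=\|\zeta\|^2+2\zeta^TCv+v^TQv,\qquad Q=I+C^TC.$$

We compare switching at $t_1=s$, $t_2=s+t$ with never switching. The integral of $\|\zeta\|^2$ is the same in both cases.

For the middle term, let $w(\tau)=e^{-\tau}v(\tau)$. Then $\dot w=N_iw$ and $\zeta^TCv=\hat z^TCw$. Integrating over the three intervals gives

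$$\int_0^\infty w\,d\tau=-N_1^{-1}w(0)+(N_2^{-1}-N_1^{-1})\big(w(s+t)-w(s)\big).$$

By (5.1) at $t=0$, we have $C_0w(s)=0$. Switching therefore changes the integral of the middle term by

$$D_1=2\delta\,t\,e^{-(2\mu+1)s-(\mu+1)t}F(z;s,t).$$

For the last term, let $P=\int_0^\infty e^{S_1^T\tau}Qe^{S_1\tau}d\tau$. Then $S_1^TP+PS_1=-Q$. Since $\|Q\|\le2$ and $\|e^{S_1\tau}\|\le e^{-\mu\tau}$, we have $\|P\|\le1/\mu$. Integrating the derivative of $v^TPv$ shows that switching changes the integral of the last term by

$$D_2=\int_s^{s+t}v^TRv\,d\tau,\qquad R=Q+S_2^TP+PS_2.$$

With $B=B_2-\frac12B_1$ we have $S_2=\frac12S_1+B$, and hence

$$R=\tfrac12Q+B^TP+PB\succeq\big(\tfrac12-2\|B\|/\mu\big)I\succeq0.$$

Also, $S_2$ is Hurwitz and $v(s)=e^{-2\mu s}e^{B_1s}E_0\hat z$. Thus, for constants $c_z,\nu$ independent of $s$ and $t$,

$$0\le D_2\le c_z(1+s)^\nu e^{-4\mu s}.$$

If $z\notin U$, then $D_1+D_2\ge0$ for all $s,t$, by (i). If $z\in U$, then along the sequence in (ii) we eventually have $D_1\le-c'e^{-(3\mu+2)s_j}$ for some $c'>0$, because $t_j\le s_j$. Since $4\mu>3\mu+2$, it follows that $D_1+D_2<0$ for large $j$. □

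We turn to the exact question of [15, Problem 5.1]: can one achieve $x(t_f)=x_f$ with $t_f$ free?

**Corollary 5.1** *For rational $x_0$ and $x_f$, exact reachability with a prespecified sequence is undecidable in each of the following cases:*

*(a) a fixed rational system with two switchings and one singular linear jump;*

*(b) a fixed rational system with three switchings and no jumps.*

**Proof:** For the data of Corollary 4.2, it is undecidable whether $Ce^{A_1s+A_2t}x_0=0$ for some $s,t\ge0$.

For (a), add a third subsystem $\dot x=0$, entered with the jump $x\mapsto C^TCx$. Take $x_f=0$.

For (b), use the state $(x,w,\xi_1,\xi_2,o)$, where the last four components are scalars. For $i=1,2$, define

$$\begin{aligned}
\text{subsystem }i:&\quad \dot x=A_ix,\quad \dot w=CA_ix,\quad \dot\xi_i=o,\\
\text{subsystem }i+2:&\quad \dot x=-A_ix,\quad \dot\xi_i=-o,
\end{aligned}$$

with all other derivatives zero. Use the sequence $(1,2,3,4)$, the initial state $(x_0,Cx_0,0,0,1)$ and the target $(x_0,0,0,0,1)$. The components $\xi_1,\xi_2$ return to zero exactly when the dwell times have the form $(s,t,s,t)$. In that case $x$ returns to $x_0$ by commutativity, and $w$ ends at $Ce^{A_1s+A_2t}x_0$. □

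## 6 Examples

The first example shows the encoding at work, and the second illustrates the characterizations.

**Example 6.1** The mechanism of Section 3.2 is visible with $D=\{1,2\}$ and $u=3+2\sqrt2$. To store the pair $(5,3)$, take $\gamma^*=5+3\sqrt2$ and $j=3$. Then

$$u^3=99+70\sqrt2,\qquad \gamma^*u^3=915+647\sqrt2.$$

The dwell times are $s=\pi\gamma^*u^3\approx5749.10$ and $t=\pi u^3\approx622.02$. All four phases are smaller than $0.016$ in absolute value. The counts are $q(s)=(915,647)$ and $q(t)=(99,70)$, and (3.5) returns

$$915\cdot99-2\cdot647\cdot70=5,\qquad 647\cdot99-915\cdot70=3.$$

With $\ell=1$, we have $\rho_d(s)=s-\sqrt d\sin(s/\sqrt d)$. The smooth expressions

$$\frac{\rho_1(s)\rho_1(t)-\rho_2(s)\rho_2(t)}{4\pi^2},\qquad \frac{\rho_2(s)\rho_1(t)-\rho_1(s)\rho_2(t)}{4\pi^2\sqrt2}$$

already recover $5$ and $3$ within $10^{-3}$. □

**Example 6.2** Each of the following functions is nonnegative, bounded and upper semicomputable:

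- the nowhere differentiable function $2+\sum_{j\ge0}2^{-j}\cos(13^j\pi z)$ on $\mathbb R$;
- the noncomputable constant $1-\sum_{k\in\mathcal K}4^{-k}$;
- the indicator function of the Mandelbrot set in $\mathbb R^2$, whose complement is effectively open by the escape criterion.

By Theorem 4.1, each equals $\inf_{s,t\ge0}\|Ce^{A_1s+A_2t}E\hat z\|^2$ for suitable rational data. By Theorem 5.1(c), there are also two commuting stable subsystems and a plane of initial states with the following property. For the sequence $(1,2,1)$ and the cost $\int_0^\infty\|x\|^2d\tau$, never switching is optimal exactly on the Mandelbrot set. □

## 7 Conclusion

In this paper, we characterized the optimal costs of general quadratic problems with rational data and free final time, along rational affine families of initial states. Upper semicomputability and a quadratic upper bound are the only restrictions, and one switching between commuting subsystems produces the whole class. Effectively open sets play the same role for reachability within a tolerance and for the regions where switching pays. Consequently, a method with global guarantees on an unbounded horizon needs assumptions beyond linearity, commutativity and a short prespecified sequence.

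Two questions remain. We do not know whether a single free dwell time can replace the two in Theorem 4.1. If it can, nonnegativity of exponential polynomials in one variable is undecidable for rational data. We also do not know how small the state dimension can be made.

## Appendix A: Some Proofs for Sections 3 and 4

**Proof of Lemma 3.1:** Let $v(s)$ be the vector with entries $1$, $s$, and the pairs $\cos(s/\sqrt d)$, $\sqrt d\sin(s/\sqrt d)$ for all $d$ occurring in $F$. Then $v(0)$ is rational and $v'=Bv$, where $B$ is block diagonal with blocks

$$\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad\begin{bmatrix}0&-1/d\\1&0\end{bmatrix}.$$

Put $\phi(s,t)=v(s)^{\otimes\nu}\otimes v(t)^{\otimes\nu}$. For large $\nu$, the $j$-th column of $F$ equals $C_j\phi$ with $C_j$ rational.

We have $\partial_s\phi=\tilde B_1\phi$ and $\partial_t\phi=\tilde B_2\phi$. Here $\tilde B_1$ and $\tilde B_2$ are the Kronecker sums of $B$ over the first and the last $\nu$ factors, respectively. They commute, and their eigenvalues are sums of eigenvalues of $B$. Take $B_i=I\otimes\tilde B_i$, $E=I\otimes\phi(0,0)$ and $C=[C_1\ C_2\ \cdots]$, where the size of $I$ is the number of columns of $F$. □

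**Proof of Lemma 3.2:** The identity

$$\sqrt d\,\sin^{2i+1}(s/\sqrt d)=d^{-i}\big(\sqrt d\sin(s/\sqrt d)\big)^{2i+1}$$

shows that $\rho_d\in\mathcal Q$. Put $\theta=\theta_d(s)$ and $T=\sum_{i<\ell}\omega_i\sin^{2i+1}\theta$. Then $p_d=s-\sqrt d\,\theta$ and $\rho_d=s-\sqrt d\,T$, with $|\theta|\le\pi$ and $|T|\le\pi/2$. This gives the bounds on $|p_d|$ and $|\rho_d|$. For (3.2), we distinguish two cases.

*Case 1: $|\theta|\le\pi/2$.* Here $\theta=\arcsin(\sin\theta)$, so

$$|\theta-T|\le\tfrac\pi2\sin^{2\ell}\theta\le\tfrac\pi2(2-2\cos\theta)^\ell.$$

*Case 2: $|\theta|>\pi/2$.* The numbers $\theta$ and $T$ do not have opposite signs, so $|\theta-T|\le\pi$. Also $2-2\cos\theta\ge1$. □

**Proof of Lemma 3.4:** Write $\rho(s)=(\rho_d(s))_{d\in D}$, and put

$$Y=\Pi\big(\Psi(\rho(s),\rho(t))\big),\qquad \varepsilon(s,t)=\sum_{d\in D}\big(4-2\cos(s/\sqrt d)-2\cos(t/\sqrt d)\big).$$

Let $c=\pi\sqrt{\max D}$. By Lemma 3.2, the points $(p(s),p(t))$ and $(\rho(s),\rho(t))$ lie in the cube of half-side $s+t+c$ centered at the origin. They differ by at most $c\,\varepsilon^\ell$ in each coordinate.

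On this cube, $\Psi$ and the derivative of $\Pi\circ\Psi$ are bounded by polynomials in $s+t$ that do not depend on $\ell$. By (3.7), the same is true of $\|a(s,t)\|$. The mean value theorem now gives (3.9) with

$$\Delta=C_1(1+s+t)^\nu\varepsilon^\ell,$$

where the positive integers $C_1$ and $\nu$ do not depend on $\ell$.

Along a sequence of Lemma 3.3, $\varepsilon=O(\eta^{2j})$, so $\Delta=O\big((u^\nu\eta^{2\ell})^j\big)$. Choose $\ell$ with $u^\nu\eta^{2\ell}<1$. □

**Proof of Lemma 3.5:** The number $\kappa$ depends on $k$, which is not yet known, so we first treat $N$ as a variable. Let the balls of $W$ have centers $y_i$ and radii $r_i$, and put $\kappa_N=(2\pi)^{2N}$. Let $\mathcal S$ be the set of $(N,\mu,v,w)\in\mathbb Z\times\mathbb Z\times\mathbb Z^l\times\mathbb Z^l$ such that $N,\mu\ge1$ and

$$\|\kappa_Nv+\kappa_N^2w-y_i\|+1/\mu<r_i\qquad\text{for some }i. \tag{A.1}$$

An algorithm can list $\mathcal S$. By the DPRM theorem, $\mathcal S$ is defined by an equation $P(N,\mu,v,w,\xi)=0$ with unknowns $\xi\in\mathbb Z^r$.

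Now fix $k=2l+r+4$, $N=2^{3k}$ and $\kappa=\kappa_N$. Write vectors in $\mathbb Z^k$ as

$$a=(a_0,\mu,v,w,\xi,v_0,w_0),$$

and label the blocks of $X\in\mathbb R^k$ correspondingly as $X_0,X_\mu,X_v,\dots$. Homogenize $P(N,\cdot)$ with the variable $X_0$. This gives an integer form $\tilde P$ of some degree $\delta\ge1$. Define

$$g=X_v+X_0X_w,\qquad g_0=X_{v_0}+X_0X_{w_0},$$

$$h=\tilde P^2+\big((X_0-\lfloor\kappa\rfloor)^2+g_0^2-1\big)^2.$$

Since $\pi$ is transcendental, $\kappa$ is irrational. In particular, $\lfloor\kappa\rfloor$ can be computed.

(a) Suppose $h(\kappa a)<1$. Then $|\kappa a_0-\lfloor\kappa\rfloor|<\sqrt2$, so $\kappa|a_0-1|<1+\sqrt2<\kappa$. Hence $a_0=1$. It follows that

$$\kappa^\delta|P(N,\mu,v,w,\xi)|=|\tilde P(\kappa a)|<1,$$

so the integer $P(N,\mu,v,w,\xi)$ vanishes. Thus $\mu\ge1$ and (A.1) holds. Since $g(\kappa a)=\kappa v+\kappa^2w$ and $\mu<1+\|a\|$, the claim follows.

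(b) The group $\kappa\mathbb Z+\kappa^2\mathbb Z$ is dense in $\mathbb R$. Take $a_0=1$. Choose $v,w$ so that $\kappa v+\kappa^2w$ is within $\epsilon$ of $y$ and lies in a listed ball. Choose $\mu$ so that (A.1) holds, and then $\xi$ with $P=0$. Finally, choose $v_0,w_0$ so that $g_0(\kappa a)$ is close enough to $\sqrt{1-(\kappa-\lfloor\kappa\rfloor)^2}$ to make $h(\kappa a)<\epsilon$. □

**Proof of Theorem 4.2:** Manders and Adleman [9] proved that the following problem is NP-complete: given positive integers $a,b,c$ in binary, decide whether $av^2+bw=c$ has a solution in nonnegative integers. Put $h=\max(2,a,b,c)$ and

$$\Pi(v,w)=c^2(av^2+bw-c)^2+w(w-c).$$

A solution satisfies $0\le v,w\le h$ and $\Pi(v,w)\le0$. If there is no solution, then $\Pi\ge1$ on $\mathbb Z^2$. Indeed, at an integer point either the equation fails, so that $\Pi\ge c^2-c^2/4>0$, or it holds with $w<0$. In all cases $\Pi(0,0)\ge1$.

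Below, all implied constants are absolute. Let $u=3+2\sqrt2$, and let $j\ge1$ be chosen later. Put $\Lambda=u^j+u^{-j}$, which is an integer, and $t_f=10h\Lambda$. The relation

$$v+w\sqrt2=u^{-j}(q_1+q_2\sqrt2)$$

defines $v,w$ as integer linear forms in $(q_1,q_2)$ with coefficients $O(\Lambda)$. Substitute these forms into $\Pi$, and then put $q_d=X_d/(2\pi\sqrt d)$. The result is a real polynomial $\Omega(X_1,X_2)$ of degree four with coefficients $O(h^4\Lambda^4)$. For every $s$, the number $\Omega(p(s))$ is a value of $\Pi$ on $\mathbb Z^2$.

Use (3.1) with $\ell=4$, and put $\varepsilon(s)=4-2\cos s-2\cos(s/\sqrt2)$. By Lemma 3.2 and the mean value theorem, there is an absolute integer $C_2$ such that

$$|\Omega(\rho(s))-\Omega(p(s))|\le\Delta(s):=C_2(h\Lambda)^7\varepsilon(s)^4\qquad(0\le s\le t_f).$$

Thus $F=\Omega(\rho)+\Delta$ satisfies $\Omega(p)\le F\le\Omega(p)+2\Delta$ on $[0,t_f]$. In particular, $F(0)\ge1$. If the equation has no solution, then $F\ge1$ on $[0,t_f]$.

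Suppose that $(v,w)$ is a solution, and take $s^*=\pi(v+w\sqrt2)u^j\le t_f$. The conjugate of $(v+w\sqrt2)u^j$ is $O(h/\Lambda)$. When $\Lambda/h$ is large, (3.4) with $D=\{1,2\}$ shows that $\Omega(p(s^*))=\Pi(v,w)\le0$ and that both phases are $O(h/\Lambda)$. Hence $\Delta(s^*)=O(h^{15}/\Lambda)$. We can therefore fix $j=O(\log h)$, depending only on $h$, so that $F(s^*)\le1/8$.

The function $F$ is a polynomial of degree at most $28$ in

$$s,\quad\cos s,\quad\sin s,\quad\cos(s/\sqrt2),\quad\sqrt2\sin(s/\sqrt2).$$

Each monomial is $O(t_f^{28})$ on $[0,t_f]$. Rounding the coefficients to $O(\log h)$ binary places gives, in polynomial time, a rational polynomial $\tilde F$ in these functions with $|\tilde F-F|\le1/8$ on $[0,t_f]$. Put $f=4\tilde F-2$. If the equation has no solution, then $f\ge1$ on $[0,t_f]$. Otherwise $f(0)>0>f(s^*)$, so $f$ has a zero there.

Finally, differentiation acts on the coefficient vectors of polynomials of degree at most $28$ in these five functions by a fixed rational matrix $A_1$. Evaluation at $s=0$ is a fixed rational row $C$. If $x_0$ is the coefficient vector of $f$, then $f(s)=Ce^{A_1s}x_0$ by Taylor's formula. With $A_2=0$, we obtain $J(t_1)=f(t_1)^2$. □

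## References

[1] B. Adamczewski and J. Konieczny. Bracket words: a generalisation of Sturmian words arising from generalised polynomials. arXiv:2203.10814, 2022.

[2] P. Bell, J.-C. Delvenne, R. Jungers, and V.D. Blondel. The continuous Skolem-Pisot problem. *Theoretical Computer Science*, 411:3625–3634, 2010.

[3] G.O. Berger. On the differentiability of the value function of switched linear systems under arbitrary and controlled switching. arXiv:2511.20037, 2025.

[4] Z.I. Borevich and I.R. Shafarevich. *Number Theory.* Academic Press, 1966.

[5] V. Chonev, J. Ouaknine, and J. Worrell. On the zeros of exponential polynomials. *Journal of the ACM*, 70(4), Article 26, 2023.

[6] P. Collins, B. Hanzon, and E. Neumann. On positivity of exponential-trigonometric polynomials and irrationality exponents. In *Mathematical Foundations of Computer Science*, LIPIcs 386, Article 65, 2026.

[7] A. Giua, C. Seatzu, and C. Van Der Mee. Optimal control of switched autonomous linear systems. In *Proceedings of the 40th IEEE Conference on Decision and Control*, pages 2472–2477, 2001.

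[8] M. Laczkovich. The removal of π from some undecidable problems involving elementary functions. *Proceedings of the American Mathematical Society*, 131:2235–2240, 2003.

[9] K.L. Manders and L. Adleman. NP-complete decision problems for binary quadratics. *Journal of Computer and System Sciences*, 16:168–184, 1978.

[10] Y. Matiyasevich. *Hilbert's Tenth Problem.* MIT Press, 1993.

[11] J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell. On the decidability of membership in matrix-exponential semigroups. *Journal of the ACM*, 66(3), Article 15, 2019.

[12] D. Richardson. Some undecidable problems involving elementary functions of a real variable. *Journal of Symbolic Logic*, 33:514–520, 1968.

[13] B. Stellato, S. Ober-Blöbaum, and P.J. Goulart. Second-order switching time optimization for switched dynamical systems. *IEEE Transactions on Automatic Control*, 62(10):5407–5414, 2017.

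[14] K. Weihrauch. *Computable Analysis.* Springer, 2000.

[15] X. Xu and P.J. Antsaklis. Optimal control of hybrid autonomous systems with state jumps. In *Proceedings of the 2003 American Control Conference*, 2003. Numbering refers to the full-length version.
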